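\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\epsilon}

\title{How Many Support Vectors Does It Take\\ to Imitate a KNN Anomaly Detector?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a Gaussian kernel expansion must be to reproduce the ordering of $K$-nearest neighbor scores on $n$ nominal points, when only distances that differ by a factor $1+\eps$ need to be ordered. For two quantization levels, $O(n\eps^{-2}\log n)$ terms suffice. For three levels the worst case is $n^{\eps^{-2+o(1)}}$ terms, and this many also suffice for all levels at once. The lower bound holds for i.i.d.\ samples from a density whose ordering the $K$-NN scores estimate correctly. It allows arbitrary centers, bandwidths and coefficients, and shows that every smaller expansion has essentially no better pairwise hinge risk than a constant. In particular, in dimension $d$ there are problems that a $K$-NN detector solves with polynomially many samples and on which a kernel ranker needs $\exp(d^{1-\delta})$ support vectors, for any fixed $\delta>0$.
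\end{abstract}

\section{Introduction}

An anomaly detector must decide, from nominal data alone, whether a test point lies in a region of low nominal density. The distance to the $K$th nearest training point is a natural statistic for this purpose. Its rank estimates a multivariate $p$-value \cite{ZS}, so a single score serves every false alarm level. Its drawback is that the direct computation compares each test point with the whole training set.

Root, Saligrama and Qian \cite{RSQ,QRS} address this with the rankAD algorithm. It quantizes the $K$-NN scores into $m$ levels and fits a Gaussian kernel expansion to the resulting order, using the pairwise hinge loss. Test time is then governed by the number $s$ of support vectors. They report that $m=2$ gives one good level set, that $m=3$ gives many, and that $s$ is usually much smaller than $n$. They give no bound on $s$ other than $s\le n$.

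We show how far such a guarantee can go. Suppose the ranker only has to order points whose $K$-NN distances differ by a factor $1+\eps$. With $m=2$, an expansion of nearly linear size always exists. With $m=3$, no fixed polynomial in $n$ suffices for all $\eps$. We construct nominal densities on which the $K$-NN detector separates the three levels perfectly, while no expansion with $n^{\eps^{-2+\delta}}$ terms improves on the hinge risk of a constant by more than $\delta$. Conversely, $n^{O(\eps^{-2})}$ terms order all levels of every data set. So the third level, which is what gives rankAD its flexibility, is already almost as expensive as the whole ranking.

Compression of nearest neighbor statistics has mostly been studied as a problem of approximating values. Har-Peled and Kumar \cite{HK} give small data structures for the $K$-NN distance in fixed dimension. M\'erigot \cite{Mer} bounds from below the number of sites in a power distance that approximates the root mean square $K$-NN distance. The closest work in method is that of Jayaram, Lin, Mirrokni and Woodruff \cite{JLMW}. They use Sherstov's constant-width formulas \cite{She22}, as we do, to obtain near-optimal dimension lower bounds for embeddings that approximate maximum inner products. Lower bounds for values do not transfer to rankings. On a sphere, maximum inner product is the case $K=1$, and there $n$ Gaussians reproduce the order.

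Lower bounds that ignore values come from the study of sign-rank. Bun, Mande and Thaler \cite{BMT} show that intersecting two sets can increase sign-rank quasi-polynomially. Our two sets are nested and must be level sets of one function, and the increase is exponential. Kamath, Montasser and Srebro \cite{KMS} prove average-case lower bounds for kernel methods under the squared loss. Our bound is for the ranking hinge loss, and the expansion may be chosen with full knowledge of the distribution. We pass from polynomials to matrices as in \cite{She11,SZ}, and we handle unbounded coefficients with a reweighting lemma of Cohen et al.\ \cite{Coh}.

Section 2 fixes the setting, and Section 3 treats two levels. Section 4 proves the lower bound for three levels, and Section 5 proves the upper bound for all levels. Section 6 draws consequences for rankAD.

\section{Problem Setting \& Motivation}

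Let $S=\{x_1,\dots,x_n\}\subset[0,1]^d$, and let $R_S(x)$ be the $K$th smallest of the distances $\|x-x_i\|$. We write $\G_s$ for the set of functions
\[
g(x)=\sum_{j=1}^s a_j\exp\left(-\|x-c_j\|^2/\sigma_j^2\right),\qquad a_j\in\R,\ c_j\in\R^d,\ \sigma_j>0 .
\]
The output of rankAD lies in $\G_n$, whatever its tuning parameters.

\begin{defn}
Given $0<\eps\le1$, write $x\succ y$ if $R_S(y)\ge(1+\eps)\max\{R_S(x),1/n\}$. A function $g$ is an \emph{$\eps$-ranker} for $S$ if $g(x)>g(y)$ for all $x,y\in[0,1]^d$ with $x\succ y$.
\end{defn}

Our lower bound concerns a much weaker, average-case goal. Let the support of the nominal density $f_0$ be split into levels $A_1,A_2,A_3$ of mass $1/3$ each, with $A_3$ the most nominal. Let $X_i$ be independent draws from $f_0$ conditioned on $A_i$. With $L(a)=\max\{0,1-a\}$, put
\[
\mathcal R(g)=\frac13\sum_{i>j}\E\,L\big(g(X_i)-g(X_j)\big).
\]
This is the population form of the loss that rankAD minimizes when $m=3$. A constant function has risk $1$.

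For $K=1$ there is no difficulty. The quantity $-\sigma^2\log\sum_i\exp(-\|x-x_i\|^2/\sigma^2)$ is within $\sigma^2\log n$ of $R_S(x)^2$, so a narrow kernel density estimate is an $\eps$-ranker. The question is what happens for growing $K$, such as the choice $K\asymp n^{2/5}$ made in \cite{RSQ}.

\section{Two Quantization Levels}

We have $R_S(x)\le r$ exactly when at least $K$ training points lie within distance $r$ of $x$. For one level set it is therefore enough to approximate this count. We use the elementary bound
\begin{equation}\label{gap}
e^{-1}-e^{-(1+\eps)^2}\ge e^{-1}(1-e^{-2\eps})\ge\eps/4,\qquad 0<\eps\le1 .
\end{equation}

\begin{thm}\label{two}
For all $S$, $K$ and $r>0$ there is $g\in\G_s$, with $s\le n\lceil32\eps^{-2}\log(4n)\rceil$, such that $g(x)\ge g(y)+1$ whenever $R_S(x)\le r$ and $R_S(y)\ge(1+\eps)r$.
\end{thm}

\begin{proof}
Let $B=\lceil32\eps^{-2}\log(4n)\rceil$. Let $P(p)$ be the probability that a $\mathrm{Bin}(B,p)$ variable exceeds $B(e^{-1}-\eps/8)$. This is a polynomial of degree at most $B$ with $P(0)=0$, so $g_i(x)=P(\exp(-\|x-x_i\|^2/r^2))$ lies in $\G_B$ and takes values in $[0,1]$. By (\ref{gap}) and Hoeffding's inequality, $g_i\ge1-1/(4n)$ within distance $r$ of $x_i$, and $g_i\le1/(4n)$ at distance $(1+\eps)r$ or more. Hence $\sum_ig_i(x)\ge K-1/4$ and $\sum_ig_i(y)\le K-3/4$. Take $g=2\sum_ig_i$.
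\end{proof}

\section{Three Quantization Levels and a Lower Bound}

\subsection{The Hard Densities}

\begin{thm}\label{main}
For every $\delta\in(0,1)$ there are $\eps_0>0$ and $C$ with the following property. Let $\eps\le\eps_0$, $n\ge\eps^{-C}$ and $K=\lceil n^{2/5}\rceil$. Then for some $d$ with $\eps^{-2}/C\le d\le C\eps^{-2}\log n$ there is a density $f_0$ on $[0,1]^d$, supported on disjoint compact sets $A_1,A_2,A_3$ of mass $1/3$ each, such that:
\begin{enumerate}
\item[(a)] With probability at least $1-1/n$ over an i.i.d.\ sample $S$ of size $n$, we have $x\succ y$ for all $x\in A_i$, $y\in A_j$ with $i>j$.
\item[(b)] Outside a set of nominal mass at most $\delta$, we have $f_0(x)>f_0(y)$ for all $x\in A_i$, $y\in A_j$ with $i>j$.
\item[(c)] Every $g\in\G_s$ with $s\le n^{\eps^{-2+\delta}}$ has $\mathcal R(g)\ge1-\delta$.
\end{enumerate}
Part (a) also holds if training points are left out of their own neighbor lists.
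\end{thm}

By (a), the sets $A_i$ are the terciles of the $K$-NN score. By (b), $A_3$ and $A_3\cup A_2$ agree with minimum volume sets of $f_0$ up to nominal mass $O(\delta)$. On the event in (a), Theorem \ref{two} separates either one of these sets from the rest of the support with zero hinge loss. Part (c) says that a small expansion cannot make progress on both.

The proof has three steps.
\begin{enumerate}
\item We build three distributions on the Boolean cube that low-degree polynomials cannot order. The gap that a polynomial opens between the outer levels is only a small fraction of its fluctuation on the middle level.
\item We lift them to distributions on matrix entries, and show that every matrix of low rank has almost trivial hinge risk.
\item We realize the three levels as $K$-NN distances, in such a way that each Gaussian is a matrix of rank one.
\end{enumerate}
Throughout this section $\eta=\delta/40$.

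\subsection{Levels That Polynomials Cannot Order}

We use the following consequence of \cite[Theorem 1.4]{She22}. There is $k=k(\delta)$ such that, for all large $t$, some CNF formula $F_t$ on $t$ variables, with at most $k$ literals per clause, has this property. No real polynomial of degree at most
\[
D=\lfloor t^{1-\delta/4}\rfloor
\]
is at least $2/3$ on all satisfying assignments and lies in $[-1/3,1/3]$ on all other assignments.

We take Boolean variables to be $\pm1$. For signed measures on a cube, write $\phi\sim\phi'$ if they give the same integral to every polynomial of degree at most $D$. This relation is preserved by sums and tensor products. We write $\|\phi\|=\sum_z|\phi(z)|$, and $U$ denotes the uniform distribution.

\begin{lem}\label{cube}
Let $t$ be large and odd, and let $N=20t$. There are a CNF formula on $\{\pm1\}^N$ of width at most $k$, and a sum $h(z)$ of $t$ of the coordinates, with the following property. Let $V(z)$ count the violated clauses, and set
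\[
Z_3=\{V=0,\ h=1\},\qquad Z_2=\{V\ge1\},\qquad Z_1=\{V=0,\ h=-1\}.
\]
There are probability measures $\nu_i$ on $Z_i$, a probability measure $\mu$ and a signed measure $\psi$ such that:
\begin{enumerate}
\item[(i)] $|\psi|\le\eta\nu_2$ and $\mu\le2\nu_2$ pointwise;
\item[(ii)] $\nu_3-\nu_1\sim\psi$ and $\mu\sim U$;
\item[(iii)] after removing a set of $\nu_i$-measure at most $2^{-t}$ from each $Z_i$, we have $\nu_i(z)\ge2\nu_j(z')>0$ for all $z\in Z_i$, $z'\in Z_j$ with $i>j$.
\end{enumerate}
\end{lem}

\begin{proof}
Split the coordinates into groups of sizes $t,t,t,17t$. The formula consists of $F_t$ on the first group and unit clauses forcing the second group to equal $\mathbf 1=(1,\dots,1)$. Let $h$ be the sum of the third group.

\emph{First group.} There are a probability measure $\beta_+$ on the satisfying assignments of $F_t$, and a signed measure $\beta_-$ on the others, with $\|\beta_-\|\le2$ and $\beta_+\sim\beta_-$. Otherwise the two corresponding compact convex sets of moment vectors would be disjoint. A separating hyperplane would give a polynomial $Q$ of degree at most $D$ with $\min_{\rm sat}Q>2\max_{\rm unsat}|Q|$. A multiple of $Q$ would contradict the choice of $F_t$.

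\emph{Second group.} Let $\Pi$ be the point mass at $\mathbf 1$. Let $U'$ be uniform on the strings whose product is $-1$. These strings all violate a clause, and $U'\sim U$ because $D<t$.

\emph{Third group.} Let $U_y$ be uniform on $\{h=y\}$. By symmetrization \cite{MP}, if $\deg Q\le D$ then $\int Q\,dU_y=P(y)$ for a polynomial $P$ of degree at most $D$. Fix an odd integer $\ell\ge4\pi/\eta$ and put $y_j=(2j-1)\ell$. For large $t$ we have $y_D\le t$. The quotient $(P(y)-P(-y))/y$ is a polynomial in $y^2$ of degree less than $D$, so Lagrange interpolation gives
\[
P(1)-P(-1)=\sum_{j=1}^D\frac{c_j}{y_j}\big(P(y_j)-P(-y_j)\big),\qquad
c_j=\prod_{i\le D,\ i\ne j}\frac{y_i^2-1}{y_i^2-y_j^2}.
\]
Differentiating $\cos(\pi y/2)=\prod_{i\ge1}(1-y^2/(2i-1)^2)$ at $y=2j-1$ evaluates the product in the bound
\[
|c_j|\le\prod_{i\ge1,\ i\ne j}\left|1-\frac{(2j-1)^2}{(2i-1)^2}\right|^{-1}=\frac4{\pi(2j-1)} .
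\]
Here we used that the factors with $i>D$ exceed $1$. Thus $\psi'=\sum_j(c_j/y_j)(U_{y_j}-U_{-y_j})$ satisfies
\[
\psi'\sim U_1-U_{-1},\qquad \|\psi'\|\le\frac{8}{\pi\ell}\sum_{j\ge1}\frac1{(2j-1)^2}=\frac\pi\ell .
\]

\emph{Fourth group.} This group serves only to secure (iii). A Hamming ball of radius $t$ in length $17t$ has at most $(17e)^t<2^{6t}$ points. The greedy construction therefore gives binary linear codes of dimensions $5(i-1)t$, for $i=1,2,3$, with no nonzero word of weight at most $t$. Let $\gamma_i$ be uniform on the dual of the $i$th code. Then $\gamma_i\sim U$, and its atoms have mass $b_i=2^{5(i-1)t-17t}$.

Now define
\begin{align*}
\nu_3&=\beta_+\otimes\Pi\otimes U_1\otimes\gamma_3, &
\psi&=\beta_-\otimes\Pi\otimes\psi'\otimes\gamma_2,\\
\nu_1&=\beta_+\otimes\Pi\otimes U_{-1}\otimes\gamma_1, &
\mu&=U\otimes U'\otimes U\otimes\gamma_2 .
\end{align*}
Then (ii) holds, and $\psi\ne0$ because $\int h\,d\psi=2$. Put $\nu_2=\frac12(|\psi|/\|\psi\|+\mu)$, which is supported on $Z_2$. Since $2\|\psi\|\le4\pi/\ell\le\eta$, (i) holds. Finally, $\nu_i$ is the product of $\gamma_i$ with a probability measure on $2^{3t}$ points. So $\nu_i\le b_i$ everywhere, and $\nu_i\ge2^{-4t}b_i$ outside a set of measure at most $2^{-t}$. As $2^{-4t}b_i=2^tb_{i-1}$, (iii) follows.
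\end{proof}

\subsection{The Hinge Risk of Low-Rank Matrices}

Let $q\ge4N^4$ be a power of two. Let $H$ be the tensor product of a Hadamard matrix of order $q/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Its rows and columns sum to zero, and its operator norm is $\sqrt{2q}$. For $u,v\in[q]^N$ put $z(u,v)=(H(u_i,v_i))_{i\le N}$. A signed measure $\phi$ on the cube lifts to
\[
\bar\phi(u,v)=2^Nq^{-2N}\phi(z(u,v)).
\]
If $\phi$ is a probability measure, then so is $\bar\phi$, and each of $u$ and $v$ is uniformly distributed under it.

The next estimate is the standard one behind \cite{She11,SZ}.

\begin{lem}\label{mix}
If $\phi\sim0$ and the matrix $G(u,v)$ has rank at most $r$, then
\[
\left|\int G\,d\bar\phi\right|\le\|\phi\|\sqrt r\,q^{-D/4}\max|G| .
\]
\end{lem}

\begin{proof}
Expand $2^N\phi(z)=\sum_{|I|>D}\hat\phi_I\prod_{i\in I}z_i$, where $|\hat\phi_I|\le\|\phi\|$. The matrix $\prod_{i\in I}H(u_i,v_i)$ has operator norm $q^N(2/q)^{|I|/2}$. The trace norm of $G$ is at most $\sqrt r\,q^N\max|G|$. The claim follows, because
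\[
\sum_{j>D}\binom Nj(2/q)^{j/2}\le\sum_{j>D}q^{-j/4}\le q^{-D/4}.\qedhere
\]
\end{proof}

Small hinge risk gives no bound on $\max|G|$, since correctly ordered values can be arbitrarily large. We will damp a few rows and columns, using the following form of the leverage score reweighting of \cite{Coh}.

\begin{lem}\label{lev}
Let $\mathcal F$ be a space of functions on a finite set $\Omega$, of dimension at most $r$, and let $0<\theta<1$. There is $w:\Omega\to[0,1]$, equal to $1$ on all but at most $\theta|\Omega|$ points, such that
\[
\max(wf)^2\le\frac r\theta\cdot\frac1{|\Omega|}\sum_{u\in\Omega}(wf)(u)^2\qquad\text{for all }f\in\mathcal F .
\]
\end{lem}

\begin{proof}
Write the functions in $\mathcal F$ as $f(u)=\langle a,b_u\rangle$ with $a,b_u\in\R^r$. Put $\kappa=r/(\theta|\Omega|)$ and fix $\zeta>0$. For $p\in[0,1]^\Omega$ let $M_p=\zeta I+\sum_up_ub_ub_u^\top$, and call $p_ub_u^\top M_p^{-1}b_u$ the score of $u$. The scores sum to at most $r$.

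The vectors $p$ with all scores at most $\kappa$ form a nonempty compact set. Choose one maximizing $\sum_up_u$. Increasing $p_u$ does not increase any other score, so $p_u<1$ forces the score of $u$ to equal $\kappa$. This happens for at most $r/\kappa=\theta|\Omega|$ points. By Cauchy--Schwarz, $p_u\langle a,b_u\rangle^2\le\kappa\,a^\top M_pa$. Let $\zeta\to0$ along a subsequence on which $p$ converges, and take $w=\sqrt p$.
\end{proof}

\begin{prop}\label{hinge}
Let $G(u,v)$ have rank at most $s$, where $s+1\le\frac\eta4q^{D/12}$. Let $Y_1,Y_2,Y_3$ be its values at independent draws from $\bar\nu_1,\bar\nu_2,\bar\nu_3$, and put $L_{ij}=\E L(Y_i-Y_j)$. Then
\[
\tfrac13(L_{32}+L_{21}+L_{31})\ge1-16\eta .
\]
\end{prop}

\begin{proof}
We may assume $L_{32}+L_{21}+L_{31}\le3$. Subtract a constant from $G$ so that $\E Y_2=0$. The rank is now at most $r=s+1$. Put
\[
\Delta=\E|Y_2|,\qquad\Lambda=2r/\eta,\qquad\lambda=q^{-D/4}.
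\]
The hypothesis says that $r\Lambda^2\lambda\le\eta/16$.

Apply Lemma \ref{lev} with $\theta=\eta/2$ to the column space and the row space of $G$, obtaining $w'(u)$ and $w''(v)$. Let $G'=w'w''G$ and $b=\max|G'|$. Using the lemma in each variable gives $b^2\le\Lambda^2\int G'^2\,d\bar U$. The entrywise square $G'^2$ has rank at most $r^2$. So $\mu\le2\nu_2$ and Lemma \ref{mix}, applied to $\mu-U$, give
\[
2b\Delta\ge\int G'^2\,d\bar\mu\ge b^2(\Lambda^{-2}-2r\lambda)\ge\frac{b^2}{2\Lambda^2}.
\]
Hence $b\le4\Lambda^2\Delta$.

Let $W_i$ be the value of $w'w''$ at the $i$th draw, and put $w_i=\E W_i$ and $a_i=\E W_iY_i$. Since the marginals of $\bar\nu_i$ are uniform, $1-\eta\le w_i\le1$. Lemma \ref{mix}, applied to $\nu_3-\nu_1-\psi$, gives
\begin{equation}\label{small}
a_3-a_1\le\int G'\,d\bar\psi+3\sqrt r\lambda b\le\eta\Delta+12r\Lambda^2\lambda\Delta\le2\eta\Delta .
\end{equation}

Next we bound $\Delta$. For every $\theta\in[0,1]$ we have $L(a)\ge\theta(1-a)$. Let $\chi=1-\frac12\mathbb I_{\{Y_2<0\}}$, so that $\frac12\le\E\chi\le1$ and $\E\chi Y_2=\Delta/4$. Taking $\theta=W_3\chi$ in $L_{32}$ and dividing by $\E\chi$ gives
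\[
2L_{32}\ge w_3-a_3+w_3\Delta/4 .
\]
In the same way, $\theta=W_1(1-\frac12\mathbb I_{\{Y_2>0\}})$ gives $2L_{21}\ge w_1+a_1+w_1\Delta/4$. Adding these and using (\ref{small}),
\[
6\ge(1-\eta)(2+\Delta/2)-2\eta\Delta .
\]
Since $\eta\le1/40$, we get $\Delta\le10$ and so $a_3-a_1\le20\eta$.

Finally, the choices $\theta=W_3$, $W_1$ and $W_3W_1$ give
\[
L_{32}\ge w_3-a_3,\qquad L_{21}\ge w_1+a_1,\qquad
L_{31}\ge w_1w_3-w_1(a_3-a_1)+(w_3-w_1)a_1 .
\]
The first two show that $L_{32}+L_{21}\ge2-22\eta$. They also show that $a_3\ge-3$ and $a_1\le3$, so $|a_1|\le4$. The third then gives $L_{31}\ge1-26\eta$. The sum is at least $3-48\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{geometry}

\noindent\textbf{Parameters.}
Let $t$ be the largest odd integer for which $\tau:=1/(16\sqrt{kN})\ge4\eps$, where $N=20t$. Then $t\asymp\eps^{-2}$, with constants depending on $\delta$. Let $q$ be the largest power of two not exceeding $n^{1/(4k)}$. Let $J\le(2N)^k$ be the number of distinct clauses in Lemma \ref{cube}, and put $T=t(2J+1)$. Taking $\eps_0$ small and $C$ large, we may assume that $t$ and $n$ are large and that
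\[
N\ge64k,\qquad q\ge\max\{4N^4,n^{1/(8k)}\},\qquad N,T\le n^{1/10}.
\]

\medskip\noindent\textbf{Queries and anchors.}
We first build a discrete distribution. Almost all of its mass lies on points that we call queries. The remaining points, called anchors, supply the near neighbors of the queries.

Choose unit vectors $e(1),\dots,e(q)$ in dimension $O(\log q)$ whose pairwise inner products are at most $1/8$. Normalized random sign vectors will do. The query indexed by $(u,v)$ is the unit vector
\[
x(u,v)=(2N)^{-1/2}\big(e(u_1),\dots,e(u_N),e(v_1),\dots,e(v_N),0\big).
\]
Its dimension $d$ satisfies $N\le d=O(N\log q)$, as required.

An anchor is indexed by a $k$-element set $I\subset[N]$, a partial assignment $(u_I,v_I)$, and a type $j\in\{0,1,2\}$. It has $\frac14(2k)^{-1/2}e(u_i)$ and $\frac14(2k)^{-1/2}e(v_i)$ in the slots belonging to $i\in I$, zeros in the other slots, and last coordinate $\sqrt{j\tau}$. Put
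\[
\rho_j^2=\tfrac{17}{16}-\tfrac12\sqrt{k/N}+j\tau,\qquad j=0,1,2,3,
\]
so that $1\le\rho_j^2\le17/16$. A query that extends $(u_I,v_I)$ is at distance exactly $\rho_j$ from this anchor. Any other query is farther than $\rho_3$ from it, because a mismatched symbol adds at least $7\tau/2$ to the squared distance. Anchors have norm less than $1/2$, so any two are within distance $\rho_0$ of each other.

\medskip\noindent\textbf{Masses.}
Define functions on the cube by
\[
M_0=\frac{(t+h)+2t(J-V)}T,\qquad M_1=\frac{4tV}T,\qquad M_2=1 .
\]
Then $M_0=1+(h-2tV)/T$ and $M_0+M_1=1+(h+2tV)/T\le2$. Since $|h|\le t$, for $j=0,1,2$ we have
\begin{equation}\label{cross}
\sum_{i<j}M_i\le1-\frac1T\quad\text{and}\quad\sum_{i\le j}M_i\ge1+\frac1T\qquad\text{on }Z_{3-j}.
\end{equation}

Here $t+h$ is a sum of terms $1+z_i$, while $J-V$ and $V$ count satisfied and violated clauses. So we can write $M_j(z)=\sum_{|I|=k}M_{j,I}(z_I)$, where the values of each $M_{j,I}$ are nonnegative integer multiples of $1/T$. Give the anchor $(I,u_I,v_I,j)$ the mass $\frac KnM_{j,I}\big((H(u_i,v_i))_{i\in I}\big)$, and discard anchors of mass zero. The anchors at distance $\rho_j$ from $x(u,v)$ then have total mass $\frac KnM_j(z(u,v))$. The mass of all anchors is
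\[
a=\frac Knq^{2k}\int(M_0+M_1+M_2)\,dU,\qquad\text{so}\qquad\frac{2K}n\le a\le6n^{-1/10}\le\frac\eta3 .
\]
Levels $1$ and $2$ consist of queries with masses $\frac13\bar\nu_1$ and $\frac13\bar\nu_2$. Level $3$ consists of the anchors together with queries with masses $(\frac13-a)\bar\nu_3$.

To obtain a density, add an independent vector $\xi$, uniform on a small centered axis-parallel cube. We take its diameter to be at most $\tau/100$, and small enough that its translates by distinct atoms are disjoint. Then apply $x\mapsto x/3+(\frac12,\dots,\frac12)$. This defines $f_0$ and the sets $A_i\subset[0,1]^d$. The last map preserves $\G_s$ and ratios of distances, so we compute in the original coordinates.

\medskip\noindent\textbf{Proof of (a).}
First ignore $\xi$. If two queries agree in at most $N/4$ symbols of $u$ and at most $N/4$ symbols of $v$, their inner product is at most $3/8$. Their squared distance is then at least $5/4>\rho_3^2$. Since $u$ and $v$ have uniform marginals, the queries within $\rho_3$ of a fixed query have mass at most
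\[
2^{N+1}q^{-N/4}\le q^{-N/8}\le1/n .
\]

Consider a query of level $3-j$. By (\ref{cross}), the expected number of sample points in the open ball of radius $\rho_j$ around it is at most $K(1-1/T)+1$. In the closed ball it is at least $K(1+1/T)$. By the Chernoff bound, the open ball contains fewer than $K$ sample points and the closed ball more than $K$, except with probability $2\exp(-cK/T^2)\le2\exp(-cn^{1/5})$. Here $c>0$ is an absolute constant. Similarly, more than $K$ sample points are anchors, except with probability $e^{-cK}$. There are at most $q^{2N}\le\exp(n^{1/10}\log n)$ queries, so all these events hold together with probability at least $1-1/n$.

On this event, the $K$th and $(K+1)$th neighbor distances are at most $\rho_0$ on level $3$. They equal $\rho_1$ on level $2$ and $\rho_2$ on level $1$. Restoring $\xi$ changes every distance by at most $\tau/100$. Since $\rho_{j+1}-\rho_j\ge0.48\tau$,
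\[
\rho_{j+1}-\tau/100\ge(1+\tau/4)(\rho_j+\tau/100).
\]
As $\tau/4\ge\eps$ and $\rho_0/3\ge1/n$, this proves (a) under either convention for training points.

\medskip\noindent\textbf{Proof of (b).}
On each small cube, $f_0$ is proportional to the mass of the corresponding atom. Every anchor has mass at least $K/(nT)\ge1/n$, while every query has mass at most $2^Nq^{-2N}<1/n$. Among queries, apply Lemma \ref{cube}(iii) and $2(\frac13-a)>\frac13$. The exceptional mass is at most $2^{-t}\le\delta$.

\medskip\noindent\textbf{Proof of (c).}
For $g\in\G_s$ let $G(u,v)=\E_\xi\,g(x(u,v)+\xi)$. Each Gaussian is a product over coordinates, and the coordinates of $\xi$ are independent. So each term contributes a function of $u$ times a function of $v$, and $G$ has rank at most $s$. Since $D\asymp\eps^{-2+\delta/2}$, for small $\eps_0$ we have
\[
\tfrac\eta4q^{D/12}\ge\tfrac\eta4n^{D/(96k)}\ge n^{\eps^{-2+\delta}}+1 .
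\]
Discard the nonnegative loss of the pairs that involve an anchor. Jensen's inequality in $\xi$ and Proposition \ref{hinge} then give
\[
\mathcal R(g)\ge(1-3a)(1-16\eta)\ge1-\delta .
\]
This completes the proof of Theorem \ref{main}. \qed

\section{Imitating All Levels at Once}

We now show that the power $2$ in the exponent of Theorem \ref{main} cannot be increased. The argument combines one-bit distance sketches, in the manner of \cite{KOR}, with random Fourier features \cite{RR}.

\begin{thm}\label{upper}
There is an absolute constant $C'$ such that, for $n\ge2$, $d\le n$, $K\le n$ and $1/n\le\eps\le1$, every $n$-point set $S\subset[0,1]^d$ has an $\eps$-ranker in $\G_s$ with $s\le n^{C'/\eps^2}$. A single bandwidth suffices.
\end{thm}

\begin{proof}
Let $\eps'=\eps/3$ and $r_j=(1+\eps')^j/n$. Let $J=O(\eps^{-1}\log n)$ be the first index with $r_J\ge\sqrt d$, and put $\kappa=1/(2J+4)$. For $0\le j\le J$ we will construct $\varphi_j:[0,1]^d\to[0,1]$ with
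\begin{equation}\label{step}
\varphi_j\ge1-\kappa\ \text{ on }\{R_S\le r_j\},\qquad\varphi_j\le\kappa\ \text{ on }\{R_S\ge r_{j+1}\}.
\end{equation}
Suppose $x\succ y$, and let $i$ be the first index with $r_i\ge R_S(x)$. Then $R_S(y)\ge r_{i+1}$, because $(1+\eps')^2\le1+\eps$. So $\varphi_j(x)-\varphi_j(y)$ is at least $1-2\kappa$ for $j=i$, and at least $-\kappa$ for all other $j$. Hence $\varphi=\sum_j\varphi_j$ satisfies $\varphi(x)-\varphi(y)\ge1/2$.

\emph{A random test.} Fix $j$, and let $B=\lceil512\eps'^{-2}\log(2n/\kappa)\rceil=O(\eps^{-2}\log n)$. For $l\le B$ draw independent $\omega_l\sim N(0,2I/r_j^2)$ and uniform phases $\theta_l$. Put $c_l(x)=\cos(\langle\omega_l,x\rangle+\theta_l)$. Given these and $x$, draw independent signs $b_l$ with means $c_l(x)$. The variables $2b_lc_l(x_i)$, $l\le B$, are independent, lie in $[-2,2]$, and have mean $\exp(-\|x-x_i\|^2/r_j^2)$.

Accept $x$ if their average exceeds $e^{-1}-\eps'/8$ for at least $K$ indices $i$. By (\ref{gap}), Hoeffding's inequality and a union bound, the acceptance probability satisfies (\ref{step}) with $\kappa/2$ in place of $\kappa$.

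Let $\Phi(x)\in[0,1]$ be the acceptance probability conditional on the $\omega_l$ and $\theta_l$. It is the multilinear extension of a $\{0,1\}$-valued function of the signs, evaluated at $(c_l(x))_l$. So it is a combination of at most $3^B$ cosines, whose coefficients have absolute sum at most $2^B$. Its frequencies and its Lipschitz constant are at most $W=\sum_l\|\omega_l\|$, and $\E W\le n^{O(1)}$.

\emph{Fixing the randomness.} Let $\varphi_j$ be the average of $M$ independent copies of $\Phi$. With probability at least $1/2$, their values of $W$ sum to at most $2M\,\E W$. The cube has a net of mesh $\kappa/(12\,\E W)$ with $n^{O(d)}$ points. For some $M=O(\kappa^{-2}d\log n)$, Hoeffding's inequality gives $|\varphi_j-\E\Phi|\le\kappa/4$ on the net with probability greater than $1/2$. Fix an outcome with both properties. Then $\varphi_j-\E\Phi$ is $3\,\E W$-Lipschitz, so it is at most $\kappa/2$ in absolute value on the cube. This proves (\ref{step}).

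\emph{From cosines to Gaussians.} The function $\varphi$ is a combination of $n^{O(\eps^{-2})}$ cosines with frequencies $n^{O(1)}$. Its coefficients have absolute sum $n^{O(\eps^{-2})}\le e^{O(n^3)}$. Replace each cosine by its Taylor polynomial in $y=\langle\omega,x\rangle$ of degree $p$. The error per cosine is at most $(e\|\omega\|\sqrt d/p)^p$, so some $p=n^{O(1)}$ makes the total error less than $1/10$.

Substitute $(e^{\zeta y}-1)/\zeta$ for $y$ and let $\zeta\to0$. This shows that each Taylor polynomial is a uniform limit on the cube of combinations of $p+1$ exponentials $e^{\langle v,x\rangle}$. Finally,
\[
e^{\sigma^2\|v\|^2/4}\exp\left(-\|x-\sigma^2v/2\|^2/\sigma^2\right)=e^{\langle v,x\rangle-\|x\|^2/\sigma^2}\longrightarrow e^{\langle v,x\rangle}
\]
uniformly on the cube as $\sigma\to\infty$. So some expansion $g$ with $n^{O(\eps^{-2})}$ terms and one bandwidth has $\max|g-\varphi|<1/4$. It is an $\eps$-ranker.
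\end{proof}

Let $s^*(n,\eps)$ be the least $s$ such that every $n$-point set in every dimension $d\le n$ has an $\eps$-ranker in $\G_s$, for $K=\lceil n^{2/5}\rceil$.

\begin{cor}
For every $\delta\in(0,1)$, all sufficiently small $\eps$, and all $n\ge\eps^{-C(\delta)}$,
\[
n^{\eps^{-2+\delta}}<s^*(n,\eps)\le n^{C'\eps^{-2}} .
\]
\end{cor}

\begin{proof}
Take a sample satisfying Theorem \ref{main}(a). The sets $A_i$ are compact, so a large multiple of any continuous $\eps$-ranker has risk zero. Now apply Theorem \ref{main}(c). The upper bound is Theorem \ref{upper}.
\end{proof}

\section{Consequences for Rank-Based Anomaly Detection}

\subsection{False Alarm Control}

Theorem \ref{main} concerns the training objective. For rankers centered at the training points, as in rankAD, we can also bound the probability of a wrong decision. Two false alarm levels correspond to thresholds $\theta_1\le\theta_2$. These assign level $1$, $2$ or $3$ according to whether $g\le\theta_1$, $\theta_1<g\le\theta_2$ or $g>\theta_2$.

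\begin{prop}\label{zeroone}
There are absolute constants $c,\eps>0$ with the following property. For all large $n$ there is a finitely supported distribution, with three levels of mass $1/3$, that satisfies Theorem \ref{main}(a). Moreover, for every sample $S$, all functions $\phi_1,\dots,\phi_n$ and all thresholds, the score $g(x)=\sum_i\phi_i(\|x-x_i\|)$ assigns a new nominal point to the wrong level with probability at least $c$.
\end{prop}

\begin{proof}
Use the construction of Section \ref{geometry} with $\delta=1/2$, orthonormal vectors $e(1),\dots,e(q)$, and $\xi=0$. Fix $\eps$ so small that $D>16k$. Then $N$ and the $\nu_i$ do not depend on $n$, and the proof of (a) is unchanged.

Call $(u_l,v_l)$ the $l$th block. If $x_i$ is an anchor, the $i$th term of $g(x(u,v))$ depends on $k$ blocks. If $x_i$ is a query, the term depends only on the number of symbols in which $(u,v)$ agrees with $x_i$. Replace it by the polynomial of degree at most $D$ in this number that has the same values at $0,\dots,D$. The result $\tilde g$ is a sum of functions of at most $D$ blocks each. Conditional on any value of $z(u,v)$, it differs from $g$ with probability at most $n2^{N+1}q^{-D/2}=o(1)$.

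For each block, independently draw one uniform pair with $H=1$ and one with $H=-1$. Each $z$ then selects a query $x^z$, which has the conditional law of a query given $z$. The function $Q(z)=\tilde g(x^z)$ has degree at most $D$. If it assigned the right level to every $z$ in the supports of the $\nu_i$, Lemma \ref{cube} would give the contradiction
\[
\theta_2-\theta_1<\int Q\,d(\nu_3-\nu_1)=\int(Q-\theta_1)\,d\psi\le\eta(\theta_2-\theta_1).
\]
So every outcome has an error, and some $z$ in these supports has conditional error probability at least $2^{-N}$. For $g$ this probability is at least $2^{-N}-o(1)$. The nominal probability of each such $z$ is bounded below independently of $n$.
\end{proof}

On the event in (a), either level set alone is recovered without error by the ball count $\sum_i\mathbb I_{\{\|x-x_i\|\le r\}}$ for a suitable $r$. This score has the form allowed in the proposition.

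\subsection{Time Complexity}

Take $n=\lceil\eps^{-C}\rceil$ in Theorem \ref{main}. Then $n=d^{O(1)}$, so the $K$-NN detector runs in time polynomial in $d$. For small $\eps$ we have $n^{\eps^{-2+\delta}}\ge\exp(d^{1-\delta})$. A kernel ranker therefore needs this many terms to reach risk below $1-\delta$.

\medskip\noindent\textbf{Remark 1:}
The cost comes from using a single expansion. By Theorem \ref{two}, $m-1$ separate expansions represent $m$ separated levels with $O(mn\eps^{-2}\log n)$ terms in total.

\medskip\noindent\textbf{Remark 2:}
The proof of Theorem \ref{main}(c) uses only that each term is a product over coordinates. It applies to all bounded product kernels, with a different kernel allowed in each term.

\medskip\noindent\textbf{Remark 3:}
Our densities are piecewise constant and depend on $n$. They do not bear on consistency for a fixed smooth density, or on the savings observed in \cite{RSQ} for particular data sets. They rule out a guarantee that holds whenever the $K$-NN detector itself works.

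\section{Conclusions}

We have shown that imitating $K$-NN scores at resolution $\eps$ takes at most nearly linearly many Gaussian terms for two quantization levels. It takes $n^{\eps^{-2+o(1)}}$ terms in the worst case for three levels, and also for the full ranking. Below this size, the ranking objective can be almost impossible to improve, even when the $K$-NN scores are well separated and agree with the density.

Two questions remain. One is whether the $o(1)$ in the exponent can be removed. The other is whether the constant error probability of Proposition \ref{zeroone} persists for arbitrary centers, where our average-case bound covers only the hinge risk.

\end{document}
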